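\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist{itemsep=2pt,topsep=4pt}

\title{Networked Information Aggregation with Failing Agents:\\
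Minimax Error and Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked learning, each agent sees one of $d$ features and the predictions of some earlier agents, fits the label by least squares, and publishes its prediction. If every agent does its job, polynomially many agents suffice to compete with a predictor that sees all features. We determine what is possible when a fraction $\eta$ of the $n$ agents fail and the network may give up on a fraction $\gamma>\eta$ of the features, chosen from the failure pattern alone. The minimax excess error is $\Theta((\eta/(\gamma\log(n/d)))^3)$, for $n/d$ ranging from polylogarithmic to exponential in $d$. The upper bound needs $O(\log n)$ parents per agent and allows failed agents to publish anything. The lower bound holds for every network, even if failed agents merely stay silent and all others are Bayesian. For fixed $\eta$ and $\gamma$, exact aggregation takes $2^{\Theta(d)}$ agents, against $O(d^2)$ without failures. If no feature may be given up and each loses at most a fraction $\eta$ of its observers, the error has a floor of order $\eta^3$ that no number of agents removes. Independent failures, in contrast, still permit a polynomial rate. The proofs combine outages at all time scales, routing in a depth-robust graph and a maximal inequality for the reciprocal of the error.
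\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction is often assembled by several parties, none of which sees all the relevant data. Each party combines what it observes with the predictions of some who came before, and passes on a prediction of its own. Kearns, Roth and Ryu \cite{krr} proved that this suffices to aggregate information. Along a long path on which every feature recurs regularly, the last agent does almost as well as a learner with direct access to all features. The guarantee depends on every agent of the path being present and correct. This paper asks whether a well-designed network can keep it when a small fraction of the agents drop out or publish wrong predictions.

In our model (Section~\ref{sec:model}) there are $d$ features and $n$ agents, who act in order. A designer who does not know the data distribution assigns each agent a feature and a set of earlier agents, its parents. An adversary then makes up to $\eta n$ agents fail. The others run least squares on their inputs. As in \cite{krr}, the benchmark is the best linear predictor with bounded $\ell_1$ norm. We write $T=n/d$ for the average number of observers of a feature.

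\paragraph{Which features count.}
The adversary can silence all observers of $\lfloor\eta d\rfloor$ features, so some features must be left out of the benchmark. The first idea is to keep every feature that retains most of its observers. This cannot give a vanishing error. Even if each feature loses only a fraction $\eta$ of its observers, every network has worst-case error at least $\eta^3/16$ once $d\ge1/\eta$, and this order is attained.

We therefore let the network give up on any $\gamma d$ features, where $\gamma>\eta$. They may be chosen after the failures are known, but they must be the same for all data distributions. The error now decreases with the size of the network, and our main result is its order:
\begin{equation}\label{eq:intro}
 \text{minimax excess error}\ =\ \Theta\!\left(\Bigl(\frac{\eta}{\gamma\log T}\Bigr)^{3}\right).
\end{equation}
This holds for $\gamma\le1/2$ with $\gamma/\eta$ bounded away from one, and for $(\log(2d)/\eta)^8\le T\le e^{c\eta d}$ (Corollary~\ref{cor:minimax}). In this range, with $\eta$ and $\gamma$ fixed, error $\eps$ costs $\exp(\Theta(\eps^{-1/3}))$ agents per feature. Without failures the cost is polynomial. Exact aggregation shows the same jump, from $O(d^2)$ agents to $2^{\Theta(d)}$. The cause is correlation between failures: when agents fail independently, error $O(\log n/T)$ is achievable and no feature is given up.

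\subsection{How the proofs work}

Agents receive the features in cyclic order, and we call each pass through the $d$ features a \emph{sweep}. Steps 1--3 give the upper bound and Step 4 the lower bound.

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item \emph{Geometric routes.} The agents are connected by a sparse depth-robust graph. After we discard slightly more agents than have failed, any two of the rest are joined by an honest path whose edges are confined to geometrically growing neighborhoods of its two ends (Lemma~\ref{lem:backbone}).
\item \emph{A steady window.} The sweeps in which a feature is unavailable are grouped into bursts. In a window of random length and position, most features have only short bursts. Averaging over the possible lengths produces the factor $1/\log T$ (Lemma~\ref{lem:window}).
\item \emph{The reciprocal of the error.} Along an edge, the squared change in the prediction equals the decrease in loss. We regard the growth of the reciprocal excess error as a measure on the window. By a maximal inequality, the sum of the changes along a suitable route is dominated by its longest scale. A burst of relative length $\theta$ then contributes $\theta^{3/2}$ to the square root of the error, which explains the cube (Proposition~\ref{prop:window}).
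\item \emph{Outages at all scales.} The adversary switches each feature off on random intervals, spending an equal share of its budget on each dyadic length. Afterwards no large set of features completes more than $O(\gamma\log T/\eta)$ passes. So every large set contains a short sequence of features that the honest agents never meet in order, and a Gaussian instance makes this sequence indispensable (Section~\ref{sec:lower}).
\end{enumerate}

\subsection{Relation to the closest work}

For a path of $D$ agents on which any $M$ consecutive agents see all features, Kearns, Roth and Ryu \cite{krr} bound the excess error by $O(M/\sqrt D)$. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz and Taherijam \cite{rates} obtain the sharp order $M^2/D$ for $D\ge M^2$. In \cite{networks} the same authors let a designer choose the network and study the depth and size needed for exact aggregation. These results assume that no agent fails. Robustness to deletions has been studied for conditionally independent signals about a binary state \cite{arieli,guo}, where each signal is useful by itself. With correlated features, an observation may be worthless until another one has been used, and this is what failures exploit. We know of no earlier upper or lower bound for failing agents in the model of \cite{krr}. The formulation of reliability below is ours.

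\subsection{Scope and organization}

We work with squared loss at the population level and with networks that are fixed in advance. Sections~\ref{sec:model} and~\ref{sec:results} contain the definitions and statements. Sections~\ref{sec:tools} and~\ref{sec:upper} prove the upper bounds and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:related} and~\ref{sec:limits} discuss earlier work and what remains open. The routing lemma is proved in Appendix~\ref{app:graph}.

\section{The model}\label{sec:model}

\subsection{Instances, networks and failures}

For square-integrable random variables write $\ip fg=\E[fg]$ and $\|f\|^2=\ip ff$.

\begin{definition}[Instances]
An \emph{instance} is a tuple $(x_1,\ldots,x_d,y)$ of real random variables, each of norm at most one. For $S\subseteq[d]$ let
\[
 \OPT(S)=\min\Bigl\{\Bigl\|y-\sum_{i\in S}w_ix_i\Bigr\|^2:\ \sum_{i\in S}|w_i|\le1\Bigr\}.
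\]
\end{definition}

\begin{definition}[Networks]
A \emph{network} assigns to each agent $v\in[n]$ a set of \emph{parents} $P(v)\subseteq[v-1]$ and a set $A(v)\subseteq[d]$ of features that it \emph{observes}. Except in Theorem~\ref{thm:lower}, each agent observes exactly one feature. The network is \emph{complete} if $P(v)=[v-1]$ for all $v$. It is \emph{cyclic} if agent $(q-1)d+i$ observes feature $i$; the agents $(q-1)d+1,\ldots,qd$ then form \emph{sweep}~$q$.
\end{definition}

\begin{definition}[Executions]
Let $B\subseteq[n]$ be the set of \emph{failed} agents, and call the others \emph{honest}. A failed agent $v$ publishes an arbitrary square-integrable random variable $f_v$. It is \emph{silent} if $f_v=0$. An honest agent $v$ publishes the orthogonal projection $f_v$ of $y$ onto
\[
 \spn\bigl(\{x_i:i\in A(v)\}\cup\{f_u:u\in P(v)\}\bigr).
\]
The \emph{loss} of agent $v$ is $L(v)=\|y-f_v\|^2$. An \emph{execution} is a choice of the instance and of the predictions of the failed agents.
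\end{definition}

An honest agent need not know who has failed. Its loss is at most one, and
\begin{equation}\label{eq:orth}
 y-f_v\ \text{ is orthogonal to }\ f_v,\ \text{ to } x_i\ (i\in A(v)),\ \text{ and to } f_u\ (u\in P(v)).
\end{equation}
We use two standard consequences, on which the analysis in \cite{krr} also rests. For honest $v$, a parent $u$ of $v$ and any square-integrable $f$,
\begin{align}
 \|f_u-f_v\|^2&=L(u)-L(v),\label{eq:pyth}\\
 L(v)-\|y-f\|^2&=2\ip{y-f_v}{f}-\|f-f_v\|^2\le2\ip{y-f_v}{f}.\label{eq:convex}
\end{align}
In particular the loss does not increase along a path of honest agents.

\subsection{The required guarantee}

\begin{definition}[Reliability]\label{def:reliable}
Let $0<\eta,\gamma<1$. A network is \emph{$(\eta,\gamma,\eps)$-reliable} if for every $B$ with $|B|\le\eta n$ there is a set $S$ with $|S|\ge(1-\gamma)d$ such that, in every execution, some honest agent $v$ has $L(v)\le\OPT(S)+\eps$. The \emph{minimax error} $\cE(n,d,\eta,\gamma)$ is the infimum of all $\eps\ge0$ for which such a network with $n$ agents exists.

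The network is \emph{$(\eta,\gamma)$-exact} if the same holds with the requirement
\[
 L(v)\le\min\{\|y-f\|^2:f\in\spn(x_i:i\in S)\},
\]
for all executions in which the failed agents publish linear combinations of the features.
\end{definition}

The set $S$ may depend on $B$ but not on the instance. Otherwise one could discard exactly the features that predict the label, and the guarantee would be empty for sparse problems. If $\lfloor\eta d\rfloor>\gamma d$, then $\cE=1$. Indeed, silence all observers of the $\lfloor\eta d\rfloor$ least observed features, take independent standard normal features, and let $y$ be a silenced feature in $S$. So the case of interest is $\gamma>\eta$.

\begin{definition}[Balanced failures]
A set $B$ is \emph{$\eta$-balanced} if it contains at most a fraction $\eta$ of the observers of each feature.
\end{definition}

\begin{example}[Order matters]
Let $z_1,z_2$ be independent standard normal variables, $x_1=(z_1-z_2)/\sqrt2$, $x_2=z_2/\sqrt2$ and $y=(x_1+x_2)/2$. Then $x_2$ is independent of $y$, so an agent ignores it unless some parent has already used $x_1$. If the failed agents are silent and all honest observers of $x_2$ precede all honest observers of $x_1$, no prediction ever involves $x_2$. This is so however many observers of each feature survive.
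\end{example}

\paragraph{Conventions.}
Logarithms are to base two. Intervals consist of integers, and $|J|$ is the number of elements of $J$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are universal unless a subscript shows a dependence.

\section{Results}\label{sec:results}

\subsection{Upper bounds}

\begin{theorem}[A sparse reliable network]\label{thm:main}
Let $\alpha>1$, $n\ge2d$ and $T=n/d$. There is a cyclic network with at most $C_\alpha\log n$ parents per agent that has the following properties for all $0<\eta,\gamma<1$ with $\gamma\ge\alpha\eta$.
\begin{enumerate}[label=(\alph*)]
\item It is $(\eta,\gamma,\eps)$-reliable with
\[
 \eps=C_\alpha\left[\Bigl(\frac\eta{\gamma\log T}\Bigr)^3+\frac{\log(2d)}{\sqrt T}\right].
\]
\item If $|B|\le\eta n/2$, then $S$ can be chosen so that the bound $L(v)\le\OPT(S)+\eps$ holds for all but at most $2|B|$ of the agents $v>n/2$.
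\end{enumerate}
\end{theorem}

\begin{theorem}[The complete network]\label{thm:complete}
Consider the complete cyclic network with $n=Td$ agents, where $T\ge8$ is an even integer.
\begin{enumerate}[label=(\alph*)]
\item Let $0<\eta<1$ and let $B$ be $\eta$-balanced. In every execution some honest agent has loss at most $\OPT([d])+C(\eta^3+\log(2d)/T)$.
\item Let $T\ge C\log n$, and let each agent fail independently with probability at most $1/2$. With probability at least $1-1/n$, in every execution some honest agent has loss at most $\OPT([d])+C\log n/T$.
\item Let $\alpha>1$ and $0<\alpha\eta\le\gamma<1$. If $T\ge C_\alpha d^2\,2^{C_\alpha\eta d/\gamma}$, the network is $(\eta,\gamma)$-exact.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

The lower bounds place no restriction on the parent sets or on the assignment of features.

\begin{theorem}[Outages defeat every network]\label{thm:lower}
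Let $0<\eta\le\gamma\le1/2$. Consider a network of $n\ge d/2$ agents, each observing at most $s$ features, where $s\ge1$. Put $\Lambda=\log(16sn/d)$ and suppose that $d\ge2500s^2\Lambda/\eta$. Then there is a set $B$ with $|B|\le\eta n$ and the following property. For every $S$ with $|S|\ge(1-\gamma)d$ there is a jointly Gaussian instance with $\OPT(S)=0$ on which, if the agents in $B$ are silent, every agent has
\[
 L(v)\ \ge\ \frac12\Bigl(\frac{\eta}{147\,\gamma s\Lambda}\Bigr)^3 .
\]
\end{theorem}

\begin{theorem}[The floor for balanced failures]\label{thm:floor}
Let $0<\eta<1$ and $d\ge1/\eta$. For every network, of any size, there are an $\eta$-balanced set of silent agents and a jointly Gaussian instance with $\OPT([d])=0$ on which every agent has loss at least $\eta^3/16$.
\end{theorem}

\begin{corollary}[Minimax error and size]\label{cor:minimax}
Let $\alpha>1$ and $0<\alpha\eta\le\gamma\le1/2$.
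\begin{enumerate}[label=(\alph*)]
\item If $T=n/d$ satisfies $(\log(2d)/\eta)^8\le T\le2^{\eta d/2500-4}$, then
\[
 c\Bigl(\frac\eta{\gamma\log T}\Bigr)^3\le\cE(n,d,\eta,\gamma)\le C_\alpha\Bigl(\frac\eta{\gamma\log T}\Bigr)^3 .
\]
\item The least size $n^*$ of an $(\eta,\gamma)$-exact network satisfies
\[
 \frac d{16}\,2^{\eta d/2500}\le n^*\le C_\alpha d^3\,2^{C_\alpha\eta d/\gamma}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The lower bound is Theorem~\ref{thm:lower} with $s=1$, since $\Lambda\le5\log T$. For the upper bound, $\log(2d)/\eta^3\le T^{3/8}$ and $\log^3T\le CT^{1/8}$. So the second term in Theorem~\ref{thm:main}(a) is at most a constant times the first.

(b) An exact network observes at least $(1-\gamma)d$ features, so $n\ge d/2$. Theorem~\ref{thm:lower} then forces $\log(16n/d)>\eta d/2500$. The upper bound is Theorem~\ref{thm:complete}(c).
\end{proof}

\begin{remark}[Other kinds of agents]\label{rem:agents}
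Theorem~\ref{thm:main} and Theorem~\ref{thm:complete}(a),(b) use only \eqref{eq:orth}. They therefore hold for agents that regress on a larger linear space, and for Bayesian agents, who publish the conditional expectation of $y$ given their inputs. In the lower bounds all variables are centered and jointly Gaussian, so least squares coincides with conditional expectation. Hence \eqref{eq:intro} and the floor of order $\eta^3$ hold for Bayesian agents as well, even if they know the instance and the set $B$.
\end{remark}

\section{Routes, bursts and a steady window}\label{sec:tools}

This section is combinatorial and does not involve the instance. Here and in Section~\ref{sec:upper} we fix an integer $\kappa\ge8$ and put $\delta=1/\kappa$.

\subsection{Geometric routes}

\begin{definition}[Geometric path]
A directed path from $v$ to $u>v$ is \emph{geometric} if all its edges, with at most one exception, can be given distinct labels of the form $(v,j)$ or $(u,j)$, where $j\ge1$ and $2^j\le u-v+1$, as follows. An edge labelled $(v,j)$ has both ends in $[v,v+2^j-1]$, and an edge labelled $(u,j)$ has both ends in $[u-2^j+1,u]$.
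\end{definition}

\begin{definition}[Backbone]
A \emph{backbone} for $B$ is a pair of sets $U'\subseteq U\subseteq[n]\setminus B$ such that any two agents of $U$ are joined by a directed path avoiding $B$, and any two agents of $U'$ are joined by a geometric path inside $U$.
\end{definition}

In every execution $L$ is nonincreasing on $U$. A single edge is a geometric path, so in a complete network we may take $U'=U=[n]\setminus B$.

\begin{lemma}[Sparse backbones; Appendix~\ref{app:graph}]\label{lem:backbone}
For $n\ge2$ there are parent sets of size at most $C_\kappa\log n$ such that every $B\subseteq[n]$ has a backbone with
\[
 n-|U|\le(1+3\delta)|B|,\qquad n-|U'|\le(1+3\delta)^2|B| .
\]
\end{lemma}

Let $\mu$ be a nonnegative measure on the agents. The mass of a set of sweeps is the total mass of their agents. A sweep $q$ in an interval $Q$ of sweeps is \emph{$M$-regular in $Q$} if $\mu(J)\le M|J|$ for every interval $J$ of sweeps with $q\in J\subseteq Q$. The next statement is the discrete Hardy--Littlewood inequality.

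\begin{lemma}[Few irregular sweeps]\label{lem:maximal}
At most $2\mu(Q)/M$ sweeps of $Q$ fail to be $M$-regular in $Q$.
\end{lemma}

\begin{proof}
Cover these sweeps by intervals $J\subseteq Q$ with $|J|<\mu(J)/M$. In a minimal subcover no sweep belongs to three intervals, so the lengths add up to at most $2\mu(Q)/M$.
\end{proof}

\begin{lemma}[Length of a route]\label{lem:route}
Let the sweeps of the agents $v<u$ be $M$-regular in $Q$. Along any geometric path from $v$ to $u$,
\[
 \sum_{\text{edges }(a,b)}\sqrt{\mu((a,b])}\ \le\ 13\sqrt M\,\bigl(\sqrt{|Q|}+\sqrt{\log d}\bigr).
\]
\end{lemma}

\begin{proof}
The unlabelled edge contributes at most $\sqrt{M|Q|}$. Consider the edges labelled $(v,j)$. At most $\log d$ of them have $2^j\le d$. Their intervals $(a,b]$ are disjoint and lie in at most two consecutive sweeps of $Q$, one of which contains $v$. By Cauchy--Schwarz they contribute at most $\sqrt{2M\log d}$.

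If $d<2^j\le|Q|d$, then $[v,v+2^j-1]$ meets at most $3\cdot2^j/d$ sweeps, so the edge contributes at most $\sqrt{3M2^j/d}$. The sum of these terms is at most $\sqrt{3M|Q|}/(1-2^{-1/2})\le6\sqrt{M|Q|}$. The edges labelled $(u,j)$ obey the same two bounds.
\end{proof}

\subsection{Bursts}

Let $Z$ be a finite set of positive integers. Its \emph{bursts} are defined from left to right. A burst starts at the least element $q$ of $Z$ that is not yet covered. It ends at the least $q'$ such that at least a fraction $\delta$ of $[q,q']$ lies outside $Z$. The bursts are disjoint intervals that cover $Z$.

\begin{lemma}[Bursts]\label{lem:bursts}
Let $J$ be a burst of $Z$.
\begin{enumerate}[label=(\roman*)]
\item At least a fraction $\delta$ of every final segment of $J$ lies outside $Z$. In particular the last element of $J$ is not in $Z$.
\item $|J|\le3|J\cap Z|$. If $|J|\ge\kappa$, then $|J|\le|J\cap Z|/(1-2\delta)$.
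\end{enumerate}
\end{lemma}

\begin{proof}
The fraction outside $Z$ is at least $\delta$ for $J$ and less than $\delta$ for each proper initial segment, which gives (i). Removing the last element shows that $|J\setminus Z|\le\delta|J|+1$. This is at most $2|J|/3$ because $|J|\ge2$, and at most $2\delta|J|$ if $|J|\ge\kappa$.
\end{proof}

\begin{definition}[Steadiness]
Let $W$ be an interval of length $m$ and let $\theta>0$. The set $Z$ is \emph{$\theta$-steady in $W$} if
\begin{equation}\label{eq:steady}
 \sum_{\text{bursts }J\text{ meeting }W}|J|^{3/2}\le(\theta m)^{3/2}.
\end{equation}
\end{definition}

\subsection{Choosing the window}

\begin{lemma}[A steady window]\label{lem:window}
Let $\tau\ge\kappa^4$ be an integer, let $Z_1,\ldots,Z_d\subseteq[\tau]$ satisfy $\sum_i|Z_i|\le\zeta\tau d$, and let $\theta>0$. There is an interval $W\subseteq[\tau]$ of even length $m\ge\sqrt\tau$ in which all but at most
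\[
 \frac{\zeta d}{1-3\delta}\Bigl(1+\frac{400}{\theta\log\tau}\Bigr)
\]
of the sets $Z_i$ are $\theta$-steady.
\end{lemma}

\begin{proof}
Let $\sigma$ be the number of powers of two between $\tau^{1/2}$ and $\tau^{3/4}$. Then $\sigma\ge(\log\tau)/4-1\ge(\log\tau)/8$. Choose $m$ uniformly among these powers, so that $\kappa\le m\le\delta\tau$. Then choose $W$ uniformly among the intervals $(jm,(j+1)m]\subseteq[\tau]$, of which there are at least $(1-\delta)\tau/m$.

For a burst $J$ put $\varphi_m(J)=\min\{1,(|J|/(\theta m))^{3/2}\}$. If $Z_i$ is not steady, the sum of $\varphi_m(J)$ over its bursts meeting $W$ is at least one. A burst meets at most $|J|/m+2$ of the candidate intervals of length $m$. Hence
\begin{equation}\label{eq:unsteady}
 \Pr(Z_i\text{ is not steady})\le\frac1{(1-\delta)\tau}\sum_{J}\frac1\sigma\sum_m(|J|+2m)\varphi_m(J),
\end{equation}
where $J$ runs over the bursts of $Z_i$. Since $m\ge\kappa$,
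\[
 (|J|+2m)\varphi_m(J)\le|J|\,\mathbf 1\{|J|\ge\kappa\}+3m\varphi_m(J).
\]
Splitting the sum over $m$ at $|J|/\theta$ gives two geometric series, so
\[
 \sum_mm\varphi_m(J)\le\Bigl(2+\frac1{1-2^{-1/2}}\Bigr)\frac{|J|}\theta\le\frac{5.5|J|}\theta .
\]
By Lemma~\ref{lem:bursts}(ii), the term of $J$ in the sum in \eqref{eq:unsteady} is therefore at most
\[
 |J\cap Z_i|\Bigl(\frac1{1-2\delta}+\frac{50}{\theta\sigma}\Bigr).
\]
Summing over $J$ and $i$ bounds the expected number of unsteady sets by the stated quantity. Some choice of $W$ does at least as well.
\end{proof}

\section{From a steady window to small error}\label{sec:upper}

Consider a cyclic network, a backbone $(U,U')$ for $B$ and an integer $\tau\le n/d$. The \emph{outage set} of feature $i$ is
\[
 Z_i=\{q\in[\tau]:\ (q-1)d+i\notin U'\}.
\]

\subsection{The error inside one window}

\begin{proposition}[One window]\label{prop:window}
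Let $W\subseteq[\tau]$ be an interval of sweeps of even length $m\ge8$, and let $0<\theta\le1/8$. Let $S$ be a nonempty set of features whose outage sets are $\theta$-steady in $W$. Then in every execution some agent $v\in U$ in a sweep of $W$ has
\[
 L(v)\le\OPT(S)+C\kappa^4\Bigl(\theta^3+\frac{\log(2d)}m\Bigr).
\]
\end{proposition}

\begin{proof}
Renumber the sweeps so that $W=[1,m]$. For $i\in S$ and $q\in W$, let $Q_i(q)$ be the final segment starting at $q$ of the burst of $Z_i$ that contains $q$. If there is no such burst, let $Q_i(q)=\{q\}$. By Lemma~\ref{lem:bursts}(i), at least a fraction $\delta$ of $Q_i(q)$ lies outside $Z_i$. By \eqref{eq:steady}, $|Q_i(q)|\le m/8$.

\emph{Available sweeps.} Fix any $i\in S$. Lay the intervals $Q_i(\cdot)$ end to end, starting with $Q_i(1)$. Those contained in $[1,m/2]$ cover at least $3m/8$ sweeps. Hence at least $3\delta m/8$ sweeps of $[1,m/2]$ contain an agent of $U'$.

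\emph{The measure.} Let $U_W$ be the nonempty set of agents of $U$ in the sweeps of $W$. The function $E(v)=L(v)-\OPT(S)$ is nonincreasing on $U_W$. Let $E_0$ be its last value. We must bound $E_0$, and may assume that $E_0>0$. For every $b\in U_W$ other than the first, let $b^-$ be its predecessor in $U_W$ and set
\[
 \mu(\{b\})=mE_0\Bigl(\frac1{E(b)}-\frac1{E(b^-)}\Bigr).
\]
All other agents have mass zero. Then $\mu$ is nonnegative with total mass at most $m$. If $v\le a<b$ belong to $U_W$ and $(a,b)$ is an edge, then \eqref{eq:pyth} gives
\begin{equation}\label{eq:edge}
 \|f_a-f_b\|^2=E(a)-E(b)=\frac{E(a)E(b)}{mE_0}\,\mu((a,b])\le\frac{E(v)^2}{mE_0}\,\mu((a,b]).
\end{equation}

\emph{Starting points.} Let $G$ be the set of sweeps in $[1,m/2]$ that contain an agent of $U'$ and are $16\kappa$-regular in $W$. By Lemma~\ref{lem:maximal}, the second condition excludes at most $\delta m/8$ sweeps. Thus $|G|\ge\delta m/4$.

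\emph{End points.} Fix $q\in G$, an agent $v\in U'$ in sweep $q$, and $i\in S$. Put
\[
 h=h_i(q)=|Q_i(q+1)|,\qquad Q=\{q\}\cup Q_i(q+1)\subseteq W .
\]
Then $|Q|\le2h$, and regularity of $q$ gives $\mu(Q)\le32\kappa h$. By Lemma~\ref{lem:maximal}, at most $\delta h/2$ sweeps fail to be $128\kappa^2$-regular in $Q$. At least $\delta h$ sweeps of $Q_i(q+1)$ lie outside $Z_i$. So there is an observer $u\in U'$ of feature $i$, with $u>v$, whose sweep is $128\kappa^2$-regular in $Q$. The sweep $q$ has this regularity too.

Join $v$ to $u$ by a geometric path in $U$. By \eqref{eq:orth}, $\ip{y-f_v}{x_i}=\ip{f_u-f_v}{x_i}$. The triangle inequality along the path, \eqref{eq:edge} and Lemma~\ref{lem:route} now yield
\begin{equation}\label{eq:corr}
 |\ip{y-f_v}{x_i}|\le\|f_u-f_v\|\le\frac{208\kappa\,E(v)}{\sqrt{mE_0}}\Bigl(\sqrt{h_i(q)}+\sqrt{\log d}\Bigr).
\end{equation}

\emph{Averaging.} Let $w$ attain $\OPT(S)$. By \eqref{eq:convex}, $E(v)\le2\sum_{i\in S}|w_i|\,|\ip{y-f_v}{x_i}|$. Insert \eqref{eq:corr} and cancel $E(v)$. For every $q\in G$ we obtain
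\[
 \sqrt{mE_0}\le416\kappa\Bigl(\sum_{i\in S}|w_i|\sqrt{h_i(q)}+\sqrt{\log d}\Bigr).
\]
A burst $J$ of $Z_i$ contains $q+1$ for at most $|J|$ values of $q$, and each of them has $h_i(q)\le|J|$. If $q+1$ is in no burst, then $h_i(q)=1$. So \eqref{eq:steady} gives $\sum_{q\in G}\sqrt{h_i(q)}\le|G|+(\theta m)^{3/2}$. Averaging over $G$,
\[
 \sqrt{mE_0}\le416\kappa\bigl(1+4\kappa\theta^{3/2}\sqrt m+\sqrt{\log d}\bigr).
\]
Square and divide by $m$.
\end{proof}

\subsection{The sparse network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa\ge8$, depending only on $\alpha$, so that
\[
 \beta:=\frac{(1+3\delta)^2}{(1-\delta)(1-3\delta)}\le\frac{1+\alpha}2 .
\]
Use the parent sets of Lemma~\ref{lem:backbone}. Honest agents have loss at most one, so by enlarging $C_\alpha$ we may assume that $T$ exceeds any given constant depending on $\alpha$.

Put $n'=n$ for part (a) and $n'=n/2$ for part (b). In both cases $|B|\le\eta n'$. Let $\tau=\lfloor n'/d\rfloor\ge\kappa^4$. Then $\tau d\ge(1-\delta)n'$ and $\tau\ge T/4$. The backbone of Lemma~\ref{lem:backbone} gives outage sets with
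\[
 \sum_i|Z_i|\le(1+3\delta)^2\eta n'\le\frac{(1+3\delta)^2}{1-\delta}\,\eta\tau d .
\]
Apply Lemma~\ref{lem:window} with
\begin{equation}\label{eq:theta}
 \theta=\frac{800\alpha\beta}{\alpha-1}\cdot\frac\eta{\gamma\log\tau},
\end{equation}
which is at most $1/8$ for large $T$. In the resulting window $W$, the number of unsteady features is at most
\[
 \beta\eta d\Bigl(1+\frac{400}{\theta\log\tau}\Bigr)\le\frac{1+\alpha}{2\alpha}\gamma d+\frac{\alpha-1}{2\alpha}\gamma d=\gamma d .
\]
Let $S$ be the set of steady features. Neither $S$ nor $W$ depends on the execution. Proposition~\ref{prop:window}, with $m\ge\sqrt\tau$, gives an agent of $U$ among the first $n'$ whose loss is at most $\OPT(S)+\eps$. This proves (a). All later agents of $U$ obey the same bound, and $n-|U|\le2|B|$. This proves (b).
\end{proof}

\subsection{The complete network}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
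Take $U'=U=[n]\setminus B$ and $\tau=T$. In (a) and (b), take $\kappa=8$, $W=[T]$ and $S=[d]$.

(a) The bursts of $Z_i$ have total length at most $3|Z_i|\le3\eta T$, so $Z_i$ is $3\eta$-steady. If $\eta\le1/24$, apply Proposition~\ref{prop:window}. Otherwise any honest agent meets the bound for a large enough $C$.

(b) Let $\ell=\lceil8\log n\rceil$. If a burst is longer than $\ell$, then more than $7/8$ of its first $\ell$ sweeps are outages. For a given feature and starting sweep, Hoeffding's inequality bounds the probability of the latter event by $e^{-\ell/4}\le n^{-2}$. So with probability at least $1-1/n$ no burst is longer than $\ell$. In that case $\sum_J|J|^{3/2}\le3T\sqrt\ell$ for each feature, and every $Z_i$ is $\theta$-steady with $\theta^3=9\ell/T$. The assumption on $T$ gives $\theta\le1/8$, and Proposition~\ref{prop:window} applies.

(c) Choose $\kappa$, $\theta$, $W$ and $S$ as in the proof of Theorem~\ref{thm:main}. By \eqref{eq:theta} and the assumption on $T$, we have $\theta\le1/(2d+2)$ and $m\ge d+1$. So $W$ contains $d+1$ disjoint intervals of $\lfloor m/(d+1)\rfloor\ge\theta m$ sweeps each. By Lemma~\ref{lem:bursts}(i), a run of consecutive outages is a proper subset of one burst. For a feature in $S$, such a run inside $W$ is therefore shorter than $\theta m$. Hence each of the $d+1$ intervals contains an honest observer of every feature in $S$.

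The spaces $V_v=\spn(f_1,\ldots,f_v)$ increase with $v$ and lie in $\spn(x_1,\ldots,x_d)$. Their dimension grows at most $d$ times. So in one of the intervals, $V_v=V_{v-1}=V$ for all agents $v$ and a fixed space $V$. Each honest agent there projects $y$ onto a space containing $V$ and obtains an element of $V$. It thus publishes the projection $f$ of $y$ onto $V$. By \eqref{eq:orth}, $y-f$ is orthogonal to every $x_i$ with $i\in S$, and \eqref{eq:convex} shows that $f$ is at least as good as every element of their span.
\end{proof}

If no agent fails, the last paragraph applies to $d+1$ single sweeps with $S=[d]$. This is why $d(d+1)$ agents suffice for exact aggregation in that case.

\section{The lower-bound constructions}\label{sec:lower}

Both lower bounds find a short list of features that does not occur in order among the honest agents.

\subsection{A chain of features}

The instance below is a rescaled form of the chain of Gaussian differences in \cite{krr}.

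\begin{lemma}[A missing sequence]\label{lem:chain}
Let the agents in $B$ be silent. Let $i_1,\ldots,i_K$ be distinct features in $S$, and let $0=t_0<t_1<\cdots<t_K=\infty$. Suppose that, for each $j$, no honest agent $v$ with $t_{j-1}\le v<t_j$ observes $i_j$. Then there is a centered jointly Gaussian instance with $\OPT(S)=0$ on which every agent has loss at least $1/(2K^3)$.
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_K$ be independent standard normal variables and $z_{K+1}=0$. Put
\[
 x_{i_j}=\frac{z_j-z_{j+1}}{\sqrt2},\qquad y=\frac1K\sum_{j=1}^Kx_{i_j}=\frac{z_1}{\sqrt2K},
\]
and let all other features be zero. Then $\OPT(S)=0$.

Write $X_j=\spn(x_{i_1},\ldots,x_{i_j})$ and $X_0=\{0\}$. We show by induction on $v$ that $f_v\in X_{j-1}$ whenever $t_{j-1}\le v<t_j$. This is clear for a silent agent. For an honest agent, the predictions of the parents lie in $X_{j-1}$. Each feature it observes lies either in $X_{j-1}$ or in $\spn(z_{j+1},\ldots,z_K)$. The latter space is orthogonal to $y$ and to $X_{j-1}$, so the projection of $y$ lies in $X_{j-1}$.

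Thus every prediction lies in $X_{K-1}$, which is orthogonal to $z=z_1+\cdots+z_K$. It follows that $L(v)\ge\ip yz^2/\|z\|^2=1/(2K^3)$.
\end{proof}

\subsection{Outages at all scales}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A tree of blocks.} A \emph{scale} is a power of two $\ell$ with $d/(4s)\le\ell<2n$. There are at most $\Lambda$ scales. A \emph{block} is a pair $(\ell,a)$, where $\ell$ is a scale and $a\ge0$ is an integer with $a\ell<n$. It stands for the interval $(a\ell,(a+2)\ell]$. Each agent lies in at most $2\Lambda$ blocks.

The largest scale has a single block, which we call the root. Attach every other block $(\ell,a)$ to the block $(2\ell,\lfloor a/2\rfloor)$, which contains it. This makes the blocks into a binary tree. A \emph{$k$-subtree} is a connected set of $k$ blocks that includes the root. The number of $k$-subtrees is at most the $k$th Catalan number, and hence at most $4^k$.

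\emph{The failures.} Put $p=\eta/(8s\Lambda)$ and $k=\lceil6\gamma/p\rceil$. The hypotheses give
\begin{equation}\label{eq:k}
 k\le\frac{49\gamma s\Lambda}\eta,\qquad 50sk\le\gamma d .
\end{equation}
Switch each feature off in each block, independently with probability $p$. An agent fails if some feature it observes is off in some block that contains the agent. Then $\E|B|\le2s\Lambda pn=\eta n/4$, so $\Pr(|B|>\eta n)\le1/4$.

Say that a $k$-subtree \emph{hits} a feature if the feature is off in one of its blocks. A fixed $k$-subtree hits the features independently, each with probability at least
\[
 1-e^{-pk}\ge1-e^{-6\gamma}\ge2\gamma(1-e^{-3})\ge1.9\gamma .
\]
By the Chernoff bound, it hits at most $1.5\gamma d$ features with probability at most $e^{-\gamma d/24}$. By \eqref{eq:k}, $4^ke^{-\gamma d/24}\le(4e^{-50/24})^k\le1/2$. We can therefore fix an outcome in which $|B|\le\eta n$ and
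\begin{equation}\label{eq:hit}
 \text{every $k$-subtree hits more than $1.5\gamma d$ features.}
\end{equation}

\emph{The sequence.} Let $|S|\ge(1-\gamma)d$, and start with $t_0=0$ and $S_1=S$. At step $j$, give each feature in $S_j$ the position of its first honest observer after $t_{j-1}$, or $\infty$ if there is none. Let $i_j$ be a feature with the largest position, and let $t_j$ be this position. If $t_j=\infty$, stop and put $K=j$. Otherwise put $S_{j+1}=S_j\setminus A(t_j)$ and continue. For $j\le3k$, \eqref{eq:k} gives
\[
 |S_j|\ge(1-\gamma)d-3sk\ge(1-1.5\gamma)d\ge d/4,
\]
so these steps are well defined. When the process stops, its output satisfies the hypothesis of Lemma~\ref{lem:chain}. If $K\le3k$, that lemma and \eqref{eq:k} prove the theorem.

\emph{The process stops early.} Suppose instead that $t_{3k}<\infty$. Each of the $3k$ disjoint segments $(t_{j-1},t_j]$, $j\le3k$, contains an honest observer of every feature in $S_{3k}$. Its length is thus between $d/(4s)$ and $n$, and lies in $(\ell/2,\ell]$ for some scale $\ell$. Assign the segment to the block $(\ell,\lfloor t_{j-1}/\ell\rfloor)$, which contains it.

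An interval of length $2\ell$ contains at most three disjoint segments longer than $\ell/2$, so at least $k$ different blocks are assigned a segment. Add all blocks on their paths to the root, and then delete leaves until a $k$-subtree remains. Each of its blocks contains a whole segment, so no feature of $S_{3k}$ is off in it. The subtree hits at most $d-|S_{3k}|\le1.5\gamma d$ features, contrary to \eqref{eq:hit}.
\end{proof}

The random outage schedule in this proof is drawn without looking at the parent sets, the assignment of features or the instance. It has the required properties with probability at least $1/4$.

\subsection{Balanced failures}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $n_i$ be the number of observers of feature $i$, and put $t_0=0$. At step $j$, give each feature $i\notin\{i_1,\ldots,i_{j-1}\}$ the position of its $(\lfloor\eta n_i\rfloor+1)$st observer after $t_{j-1}$, or $\infty$ if there is none. Let $i_j$ be a feature with the largest position, and let $t_j$ be this position. Silence the observers of $i_j$ that lie strictly between $t_{j-1}$ and $t_j$. If $t_j=\infty$, stop and put $K=j$.

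Each feature is chosen at most once and then loses at most $\lfloor\eta n_i\rfloor$ observers. So the failures are $\eta$-balanced. Let $k=\lceil1/\eta\rceil\le d$. If $t_k$ were finite, the feature $i=i_k$ would have more than $\eta n_i$ observers in each of $k$ disjoint segments, which is impossible. Hence $K\le k\le2/\eta$, and Lemma~\ref{lem:chain} with $S=[d]$ gives loss at least $\eta^3/16$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Aggregation through predictions.}
The model comes from Kearns, Roth and Ryu \cite{krr}. It extends two-party protocols in which only predictions are exchanged \cite{aaronson,collina}. From \cite{krr} we take the use of \eqref{eq:orth} and \eqref{eq:pyth} to carry orthogonality along a path, and the Gaussian chain. Their analysis, and the sharp one of \cite{rates}, assume a uniform bound on the gaps between observations of a feature. Proposition~\ref{prop:window} allows gaps of very different lengths, positioned differently for each feature. The designer of \cite{networks} may be oblivious to the distribution, as ours is, but can rely on every agent.

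\paragraph{Robust social learning and agent networks.}
Arieli, Sandomirskiy and Smorodinsky \cite{arieli} build expander networks in which Bayesian agents acting in random order learn a binary state even after many of them are removed. Guo, Xiong and Gao \cite{guo} show that $k$ deletions raise an agent's random-order error probability from $\eps$ to at most $(k+1)\eps$. Both concern conditionally independent signals and binary actions, so they are not directly comparable with our results. Aghazadeh and Pishro-Nik \cite{aghazadeh} analyze networks of AI agents under erasures, and name correlated failures and confidently wrong messages as effects that their model omits.

\paragraph{Depth-robust graphs.}
Sparse graphs whose long paths survive deletions were constructed by Erd\H{o}s, Graham and Szemer\'edi \cite{egs}. Alwen, Blocki and Pietrzak \cite{abp} showed that the loss can be made arbitrarily close to the number of deletions, and explicit constructions are in \cite{bcls}. Reliable spanners \cite{buchin} give similar guarantees with few hops. Certik \cite{certik} uses a depth-robust graph to tolerate correlated failures among the stages of a learner. Appendix~\ref{app:graph} is the doubling argument of \cite{egs,abp}, with the treatment of short edges and endpoints in \cite[Appendix~D]{certik}. We only add a record of the positions of the edges and apply the argument twice. Depth-robustness alone does not answer our question, since Theorem~\ref{thm:lower} holds for complete networks.

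\paragraph{Classical tools.}
Excusing a bounded number of honest parties, chosen from the fault pattern, follows almost-everywhere agreement \cite{dwork}. Choosing a window at a random scale is the device behind the prediction theorems of Drucker \cite{drucker} and of Qiao and Valiant \cite{qiao}, and behind the local repetition lemma of Feige, Koren and Tennenholtz \cite{feige}. Classifying deletions by dyadic scale goes back to Valiant's depth reduction \cite{valiant}. The greedy choice of the feature that reappears last is a variant of the arch factorization of a word \cite{hebrard}.

\paragraph{Summary.}
The new results are the matching bounds for failing agents. Their main new ingredients are the window estimate of Proposition~\ref{prop:window}, which loses no factor for the number of hops, and the outage schedule of Theorem~\ref{thm:lower}, which works against all large feature sets at once.

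\section{Limitations and open questions}\label{sec:limits}

\paragraph{Constants and ranges.}
We have not optimized the constants, and $C_\alpha$ diverges as $\alpha\to1$. Some upper limit on $T$ in Corollary~\ref{cor:minimax}(a) is natural, because exact aggregation against silent failures becomes possible at exponential size. The exponents in Corollary~\ref{cor:minimax}(b) agree up to a constant for fixed $\gamma$ and differ by a factor of order $1/\gamma$ in general.

\paragraph{The model.}
The lower bounds rely on each agent publishing one prediction that minimizes its own loss. They do not cover protocols that forward raw features, or that reschedule agents after observing the failures. Sampling error is not considered.

\paragraph{Open questions.}
\begin{enumerate}[label=(\arabic*)]
\item Can a bounded number of parents per agent achieve \eqref{eq:intro}?
\item What is the sharp dependence on the number $s$ of features per agent?
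\item Which exponent replaces the cube for other convex losses?
\end{enumerate}

\appendix
\section{Proof of the backbone lemma}\label{app:graph}

A graph on $[n]$ with all edges directed from smaller to larger vertices is a \emph{$\xi$-local expander} if the following holds. For any adjacent intervals $I=[a,a+r-1]$ and $J=[a+r,a+2r-1]$ in $[n]$, and any subsets of $I$ and of $J$ with at least $\xi r$ elements each, there is an edge from the first subset to the second.

We use one published result. For every $\xi>0$ and $n\ge2$ there is a $\xi$-local expander on $[n]$ with indegree at most $C_\xi\log n$ \cite{egs,abp,bcls}. (The property passes to initial segments, so it suffices to have it when $n$ is a power of two.) Take such a graph with $\xi=\delta/8$, and add all edges $(a,b)$ with $1\le b-a\le8\kappa$.

For $X\subseteq[n]$, call a vertex $v$ \emph{$X$-good} if every interval in $[n]$ that starts or ends at $v$ has at least a fraction $\delta$ of its elements outside $X$. In particular $v\notin X$.

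\begin{lemma}[Counting]\label{lem:count}
At most $(1+3\delta)|X|$ vertices are not $X$-good.
\end{lemma}

\begin{proof}
Consider the vertices at which a violating interval starts. Take the first one and its interval, then the first one beyond that interval, and so on. The chosen intervals are disjoint and cover all such vertices. Each chosen interval $J$ has $|J\setminus X|\le\delta|J\cap X|/(1-\delta)$. So at most $\delta|X|/(1-\delta)$ of these vertices lie outside $X$. The same holds for the vertices at which a violating interval ends. Finally, $2\delta/(1-\delta)\le3\delta$.
\end{proof}

\begin{lemma}[Routing]\label{lem:join}
Any two $X$-good vertices $v<u$ are joined by a geometric path that avoids $X$.
\end{lemma}

\begin{proof}
If $u-v\le8\kappa$, use the edge $(v,u)$. Otherwise put $r=\lfloor(u-v+1)/2\rfloor\ge4\kappa$, and let $2^k$ be the largest power of two not exceeding $r$.

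For $0\le j\le k$ put $I_j=[v,v+2^j-1]$. Let $R_0=\{v\}$. Obtain $R_{j+1}$ from $R_j$ by adding the vertices of $I_{j+1}\setminus(I_j\cup X)$ that have a parent in $R_j$. We claim that
\[
 |I_j\setminus(X\cup R_j)|<\xi2^j,\qquad\text{and hence}\qquad|R_j|\ge(\delta-\xi)2^j ,
\]
where the second inequality follows from the first because $v$ is good. The claim is clear for $j=0$. If it holds for some $j<k$, then $|R_j|\ge\xi2^j$. By local expansion, fewer than $\xi2^j$ vertices of $I_{j+1}\setminus I_j$ have no parent in $R_j$. This gives the claim for $j+1$.

Label the edge by which a vertex enters $R_j$ with $(v,j)$. Every vertex of $R_k$ is then reached from $v$ by a path that avoids $X$ and has distinct admissible labels. The mirror-image construction gives a set $R_k'\subseteq[u-2^k+1,u]$ with at least $(\delta-\xi)2^k$ elements. Each of them reaches $u$ by a path that avoids $X$ and has distinct admissible labels $(u,j)$.

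We have $R_k\subseteq[v,v+r-1]$ and $R_k'\setminus\{u\}\subseteq[v+r,v+2r-1]$. Since $2^k>r/2\ge2\kappa$, both sets have at least
\[
 \tfrac78\delta2^k-1\ge\tfrac38\delta2^k\ge\xi r
\]
elements. So some edge leads from the first set to the second. It serves as the unlabelled edge of the required path.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backbone}]
Let $U$ be the set of $B$-good vertices, and let $U'$ be the set of $([n]\setminus U)$-good vertices. Then $U'\subseteq U\subseteq[n]\setminus B$. Apply Lemmas~\ref{lem:count} and~\ref{lem:join} first with $X=B$ and then with $X=[n]\setminus U$. They give the two size bounds and the two path properties.
\end{proof}

\end{document}
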